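# How Far Do Follow-ups Reach? Regret Exponents for Linear Bandits with Post-serving Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit with post-serving contexts, playing an action $x\in\mathbb R^{d_x}$ reveals further features $z\in\mathbb R^{d_z}$, and the reward is linear in both. Wang et al. (2023) obtain regret $\widetilde O(T^{1-\alpha})$ on arbitrary decision sets when the map $x\mapsto\mathbb E[z\mid x]$ can be learned at speed $\alpha\le1/2$. We determine, up to a universal constant factor, by how much this exponent can be lowered. For every $\alpha<1/2$ and all dimensions, the best possible saving is

$$\Theta\!\left(\frac{\alpha(1-2\alpha)}{d_x+d_z\sqrt{d_x}}\right).$$

Thus $1-\alpha$ is the best exponent that holds in all dimensions, yet it is optimal in none. Regret $\widetilde O(\sqrt T)$ is unattainable in every dimension. The lower bound hides the best action behind a Reed–Solomon code. The upper bound rests on a decoupling inequality that reconstructs an action from about $\sqrt{d_x}$ others.

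## 1 Introduction

A recommender learns more from serving an item than the reward alone. After suggesting a course, for example, it may record the time spent on it and the exercises completed. Wang et al. (2023) call such features *post-serving contexts*. Their mean is an unknown function $\phi^\star$ of the features $x$ available beforehand.

Their theory assumes that, from any design with Gram matrix $X_t$, one can estimate $\phi^\star(x)$ to accuracy about $\|x\|_{X_t^{-1}}^{2\alpha}$. Under this assumption their algorithm poLinUCB has regret $\widetilde O(T^{1-\alpha}d_u^\alpha+d_u\sqrt T)$, where $d_u=d_x+d_z$, however many actions are on offer (their Section 6.2). The dependence on $T$ is tight at $\alpha=1/2$. For $0<\alpha<1/2$ they give no lower bound, which leaves a polynomial gap between $\sqrt T$ and $T^{1-\alpha}$.

We show that neither end of this gap is correct. For $D>0$ define

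$$\kappa(D)=\frac{\alpha(D+2)}{D+4\alpha}=\alpha+\frac{2\alpha(1-2\alpha)}{D+4\alpha}.$$

For $\alpha<1/2$ this decreases in $D$ and lies strictly between $\alpha$ and $1/2$. With $j=\min\{d_z,\lfloor\sqrt{d_x}\rfloor-1\}$, put

$$D_-=\max\Big\{d_z,\ \frac{d_x-1}{2},\ \frac{jd_z}{4}\Big\},\qquad D_+=\min\big\{d_xd_z,\ d_x+4d_z\sqrt{d_x}\big\}.$$

**Main Contributions.**

- First, we construct learnable classes on which every algorithm has regret $\Omega(T^{1-\kappa(D_-)})$. The decision set is fixed and the reward parameters are known (Theorem 1).
- Second, we prove a decoupling inequality for every learnable class (Lemma 2). It yields an algorithm with regret $\widetilde O(T^{1-\kappa(D_+)})$, a polynomial improvement on $T^{1-\alpha}$ (Theorem 2).
- Lastly, both $D_-$ and $D_+$ are of order $d_x+d_z\sqrt{d_x}$, which identifies the possible saving in the exponent. They coincide when $d_x=1$ (Corollary 1).

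## 2 Related Works

**Post-serving contexts.** The model and the learnability assumption are due to Wang et al. (2023), the closest earlier work. Oh (2026) treats dueling feedback under a different learnability assumption. That upper bound has an analogous $T^{1-\alpha}$ term, while the accompanying lower bounds concern problems without post-serving contexts. Yan et al. (2025) prove lower bounds for two-armed problems with imputed Hölder contexts. We know of no earlier lower bound above $\sqrt T$, or upper bound below $T^{1-\alpha}$, in the setting studied here.

**Informative arms.** In the global bandits of Atan et al. (2014), all mean rewards are invertible Hölder functions of one scalar, so each arm informs the learner about the others. Our case $d_x=1$ is similar in spirit. For larger $d_x$, the assumption ties actions together through their linear dependencies. This is the source of the term $d_z\sqrt{d_x}$.

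**Decoupling and posterior sampling.** Our algorithm is Feel-Good Thompson Sampling (Zhang, 2022) with a vector-valued loss, and its potential analysis follows that paper. Linear decoupling goes back to Russo and Van Roy (2016). Dong and Van Roy (2018) bound regret through a compressed description of the model. We also use barycentric spanners (Awerbuch and Kleinberg, 2008), the codes of Reed and Solomon (1960), and the standard fact that a low-entropy sum of independent variables says little about each summand. Our contributions are the hard classes and Lemma 2.

## 3 Linear Stochastic Bandits with Post-Serving Contexts

**Basic setup.** Let $B$ be the Euclidean unit ball of $\mathbb R^{d_x}$. Let $\Phi$ be a known class of maps from $B$ to the unit ball of $\mathbb R^{d_z}$. A *model* is a triple $M=(\phi,\theta,\beta)$ with $\phi\in\Phi$ and $\|\theta\|,\|\beta\|\le1$. Its mean reward is

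$$f_M(x)=\langle\theta,x\rangle+\langle\beta,\phi(x)\rangle.$$

The true model is $M^\star=(\phi^\star,\theta^\star,\beta^\star)$.

Throughout, $\alpha\in(0,1/2)$. Positive constants $c,C$, and the meaning of "large" and "small", may depend on $\alpha,d_x,d_z$ and the constant $C_0$ below. We write $H$ for entropy and $I$ for mutual information. Floors of vectors are taken coordinatewise.

### 3.1 Problem Settings and Assumptions

Round $t$ has three steps.

1. A finite decision set $\mathcal A_t\subset B$ is presented. It may have any size and may depend on the past.
2. The learner chooses $x_t\in\mathcal A_t$.
3. It sees $z_t=\phi^\star(x_t)+\epsilon_t$ and $r_t=\langle\theta^\star,x_t\rangle+\langle\beta^\star,z_t\rangle+\eta_t$.

The noise is *admissible* if, given the past and $x_t$, both terms are centered, $\|\epsilon_t\|\le1$, and $\eta_t$ is 1-sub-Gaussian. The regret is

$$R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t}f_{M^\star}(x)-f_{M^\star}(x_t)\Big).$$

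**Assumption 1** (Learnability; Wang et al., 2023). There is an estimator $\widehat\phi_t$ based on $(x_s,z_s)_{s\le t}$ with the following property. For all $\phi^\star\in\Phi$, $t\ge1$, $x_1,\dots,x_t,x\in B$ and $\delta\in(0,1/4]$, with probability at least $1-\delta$,

$$\|\widehat\phi_t(x)-\phi^\star(x)\|\le C_0\,\|x\|_{X_t^{-1}}^{2\alpha}\log(t/\delta),\qquad X_t=\mathrm{Id}+\sum_{s\le t}x_sx_s^\top.\tag{1}$$

The original statement does not specify which noise laws the estimator must handle, or whether the design may be adaptive. We cover a weak and a strong reading.

Let $\nu$ be the law on $\mathbb R^{d_z}$ whose coordinates are independent with density $a^{-1}\cos^2(\pi u/2a)$ on $[-a,a]$, where $a=d_z^{-1/2}$. It is bounded and centered, with positive definite covariance, as Wang et al. require.

- $\Phi$ is *weakly learnable* if (1) holds for fixed designs and i.i.d. noise from $\nu$.
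- $\Phi$ is *strongly learnable* if one estimator satisfies (1) for all admissible noise and all adaptive designs, simultaneously for all $x$.

Our upper bound needs only weak learnability, and our hard classes are strongly learnable. A learner who is given just the estimator can take $\Phi$ to be the set of all maps for which it satisfies (1).

### 3.2 Warm-up: Why Does Counting Parameters Fall Short?

Because (1) holds for every design, it constrains the class along every linear relation. Set $b_0=1/(4\pi^2d_z)$ and $c_*=\sqrt{b_0/(3d_x)}$.

**Lemma 1** (Extrapolation). *Let $\Phi$ be weakly learnable and let $h$ be the difference of two of its members. Suppose $x=\sum_{l=1}^J\gamma_ly_l$, where $x,y_l\in B$ and $1\le J\le3d_x$. If $\|h(y_l)\|\le\omega_l$ with $\omega_l\in(0,c_*]$ for each $l$, then*

$$\|h(x)\|\le C\Big(\sum_l|\gamma_l|\omega_l\Big)^{2\alpha}\log\frac1{\min_l\omega_l}.$$

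The proof is in Appendix A.1. In particular, a map is determined by its values on a basis, which are $d_xd_z$ numbers.

This suggests the following heuristic. Signals of size $\sigma\approx T^{-1/2}$ are invisible within $T$ rounds. A class with $D$ parameters has room for $N\approx\rho^{-D}$ maps that are $\sigma$-close but $\rho\sigma$-separated. Lemma 1 lets each have its own best action, with advantage $\Delta\approx(\rho\sigma)^{2\alpha}$. Finding that action takes $N/\Delta^2$ rounds, which is of order $T$ when $\Delta=\sigma\rho^{-D/2}$. The two expressions agree for

$$\rho=\sigma^{\frac{2-4\alpha}{D+4\alpha}},\qquad\text{which gives}\qquad(\rho\sigma)^{2\alpha}=\sigma\rho^{-D/2}=\sigma^{2\kappa(D)}.\tag{2}$$

The predicted regret is $T\Delta\approx T^{1-\kappa(D)}$. This has the right form, but $D=d_xd_z$ is too large in general. A large decision set contains approximate linear relations with far fewer than $d_x$ terms, and Lemma 1 applies to these as well.

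## 4 A Decoupling Lemma for Learnable Maps

The next lemma compares the error of a random map at an action that depends on it with its error at an independent action.

**Lemma 2** (Decoupling). *Let $\Phi$ be weakly learnable and $\phi^\star\in\Phi$. Let $(\phi,x)$ be a finitely supported random element of $\Phi\times B$, and put $h=\phi-\phi^\star$. Let $x'$ have the law of $x$ and be independent of $(\phi,x)$. For every $\sigma>0$,*

$$\mathbb E\|h(x')\|^2\le\sigma^2\quad\Longrightarrow\quad\mathbb E\|h(x)\|\le C\,\sigma^{2\kappa(D_+)}\log(2+1/\sigma).$$

Two features matter.

1. The bound does not depend on the number of actions.
2. Applying Lemma 1 directly to a basis gives only the power $\sigma^{2\alpha}$, which corresponds to regret $T^{1-\alpha}$.

*Proof sketch.* We build a short description of $(\phi,x)$ that nearly determines $h(x)$. Add $n-1$ independent copies of $x$ to it, round the sum at scale $\rho$, and redraw all $n$ summands conditionally on the rounded sum. This expresses $x$, up to a small remainder, as a signed sum of $2n-1$ actions.

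Measure information in units of $\log(1/\rho)$. The rounded sum costs $d_x$, and recording $h$ at these actions costs $(2n-1)d_z$. There is a further cost, because $h$ may be large at actions correlated with $x$. The sum carries only $d_x/n$ units about each summand, so this cost is $O(d_zd_x/n)$. Taking $n\approx\sqrt{d_x}$ balances the terms. Appendix A.2 has the full proof.

## 5 Regret in Linear Stochastic Bandits with Post-Serving Contexts

### 5.1 The Hard Instances

Call $q\in B$ a *witness* for a map $h$ if $|\langle q,y\rangle|\le\|h(y)\|$ for all $y\in B$. A witness lets a nonlinear class inherit the confidence bounds of linear regression.

**Definition 1.** A number $D>0$ is *attainable* if the following holds for all small $\sigma$, with $\rho$ as in (2) and $\Delta=\sigma^{2\kappa(D)}$. There are an integer $N\in[c\rho^{-D},\rho^{-D}]$, distinct points $a_1,\dots,a_N\in B$ and maps $\psi_1,\dots,\psi_N:B\to\mathbb R^{d_z}$ such that:

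- **(P1)** $\|\psi_i\|\le\Delta$ on $B$, and $\frac1N\sum_i\|\psi_i(a_k)\|^2\le2d_z\sigma^2$ for every $k$.
- **(P2)** For $i\ne k$ and $x\in B$, the map $\psi_i-\psi_k$ has a witness $q$ with $\|\psi_i(x)-\psi_k(x)\|\le|\langle q,x\rangle|^{2\alpha}$.
- **(P3)** For $i\ne k$, the map $\psi_i-\psi_k$ has a witness $q$ with $|\langle q,a_i\rangle|\ge\rho\sigma$.

Given such maps, we plant one good action in each:

$$\phi_i(x)=\psi_i(x)+4\Delta\,\mathbb 1\{x=a_i\}\,e_1.\tag{3}$$

Properties (P2) and (P3) make this class learnable, and (P1) keeps the good action hidden.

**Proposition 1.** *$D_-$ is attainable.*

Linear maps $\psi_i$ attain $d_z$ and $(d_x-1)/2$. To attain $jd_z/4$, we take many directions of which any $j$ are quantitatively independent, and write a Reed–Solomon codeword on them. Two codewords agree in fewer than $j$ directions, so a witness can be chosen orthogonal to all the agreements.

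This witness would be useless if the direction of $a_i$ were itself an agreement. In that direction, $\psi_i$ therefore displays a large label that identifies $i$. Only a small fraction of the maps do so in any one direction of the decision set, which preserves (P1).

**Theorem 1** (Lower bound). *For all $d_x,d_z\ge1$ and all large $T$, there are a strongly learnable class with $C_0=40$ and a fixed set of at most $T$ actions with the following property. Let $\theta^\star=0$, $\beta^\star=e_1$ and $\eta_t=0$, and let $\epsilon_t$ be i.i.d. from $\nu$. For every algorithm, some $\phi^\star$ in the class gives*

$$\mathbb P\big(R_T\ge c\,T^{1-\kappa(D_-)}\big)\ge1/2.$$

Both results are proved in Appendix A.3.

### 5.2 The Main Algorithm

Write $F_M(x)=(\phi(x),f_M(x))$ for the mean observation under $M$, and let $T$ be large.

**Model discretization.** Partition $\mathbb R^{d_xd_z}$ into cubes of side $T^{-1/\alpha}$. For each cube that contains $(\phi(e_1),\dots,\phi(e_{d_x}))$ for some $\phi\in\Phi$, keep one such $\phi$. By Lemma 1, every member of $\Phi$ is uniformly within $CT^{-2}\log T$ of a kept map. Combine the kept maps with $T^{-2}$-nets for $\theta$ and $\beta$. The resulting set $\mathcal M$ of models satisfies

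$$\log|\mathcal M|\le C\log T,\qquad\min_{M\in\mathcal M}\ \sup_{x\in B}\|F_M(x)-F_{M^\star}(x)\|\le1/T.\tag{4}$$

**Algorithm 1** (Feel-Good Thompson Sampling with post-serving contexts). Set $\lambda=T^{\kappa(D_+)-1}/16$. In round $t$:

1. Draw $M_t\in\mathcal M$ from $\mu_t(M)\propto\exp\big(-\sum_{s<t}\ell_s(M)\big)$.
2. Play $x_t=x_{t,M_t}$, where $x_{t,M}$ maximizes $f_M$ over $\mathcal A_t$, with a fixed rule for ties.
3. Observe $(z_t,r_t)$ and set $\ell_t(M)=\frac1{24}\|F_M(x_t)-(z_t,r_t)\|^2-\lambda f_M(x_{t,M})$.

### 5.3 Regret Analysis

**Theorem 2** (Upper bound). *Let $\Phi$ be weakly learnable and $T$ large. For every true model, admissible noise and sequence of decision sets, Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$R_T\le C\,T^{1-\kappa(D_+)}\big(\log^2T+\log(1/\delta)\big).$$

The proof is in Appendix A.4. To combine the theorems, fix $C_0\ge40$. Let $\mathfrak R_T$ be the supremum of the minimax expected regret over learnable classes, under either reading of Assumption 1.

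**Corollary 1.** *Let $\bar d=d_x+d_z\sqrt{d_x}$. For large $T$,*

$$c\,T^{\,1-\alpha-18\,\alpha(1-2\alpha)/\bar d}\ \le\ \mathfrak R_T\ \le\ C\,T^{\,1-\alpha-\frac25\alpha(1-2\alpha)/\bar d}\log^2T.$$

*If $d_x=1$, then $\mathfrak R_T=\widetilde\Theta\big(T^{1-\alpha(d_z+2)/(d_z+4\alpha)}\big)$.*

*Proof.* Theorem 1, and Theorem 2 with $\delta=1/T$, give

$$cT^{1-\kappa(D_-)}\le\mathfrak R_T\le CT^{1-\kappa(D_+)}\log^2T.$$

Since $\bar d\ge2$, we have $D_++4\alpha\le4\bar d+2\le5\bar d$.

Next, $D_-\ge\max\{1,(d_x-1)/2\}\ge d_x/3$. If $d_z\le\sqrt{d_x}$, then $d_z\sqrt{d_x}\le d_x\le3D_-$. Otherwise $j\ge\sqrt{d_x}-2$, so $d_z\sqrt{d_x}\le jd_z+2d_z\le6D_-$. In both cases $\bar d\le9D_-$.

Substituting into $\kappa$ proves the first claim. For $d_x=1$ we have $D_-=D_+=d_z$. ∎

## 6 Conclusions and Limitations

**Conclusions.** On general decision sets, the exponent $1-\alpha$ cannot be lowered by any amount independent of the dimensions, even if the prefactor may depend on them arbitrarily. In fixed dimensions it can be lowered by an amount of order $\alpha(1-2\alpha)/(d_x+d_z\sqrt{d_x})$, and no further.

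**Limitations.** For $d_x\ge2$ we determine the saving only up to a universal constant factor. The results concern large $T$, and we do not track how prefactors depend on the dimensions. The hard classes depend on $T$ and are discontinuous, which Assumption 1 permits. They use a growing number of actions, so Theorem 1 does not address a fixed number of arms. Algorithm 1 is not computationally efficient, and its guarantee needs (1) to hold at least under the noise law $\nu$.

## Appendix A Missing Proofs

The proofs use Lemmas 3 and 4, which are proved in Appendix B.

### A.1 Missing Proofs in the Warm-up

*Proof of Lemma 1.* Write $h=\phi-\psi$. Consider the design with $n_l=\lfloor c_*^2/\omega_l^2\rfloor\ge1$ copies of each $y_l$, and let $t=\sum_ln_l$. We have $\sum_ln_l\|h(y_l)\|^2\le Jc_*^2\le b_0$. By Lemma 3, the laws of the data under $\phi$ and $\psi$, with noise $\nu$, are within $1/4$ in total variation.

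Apply (1) with $\delta=1/4$. Under $\phi$, the estimate is within the stated radius of $\phi(x)$ with probability at least $3/4$. It is within that radius of $\psi(x)$ with probability at least $1/2$. These events intersect, so

$$\|h(x)\|\le2C_0\|x\|_{X_t^{-1}}^{2\alpha}\log(4t).$$

Since $X_t\succeq\mathrm{Id}+n_ly_ly_l^\top$ and $\|y_l\|\le1$,

$$\|y_l\|_{X_t^{-1}}^2\le\frac1{1+n_l}\le\frac{\omega_l^2}{c_*^2}.$$

The triangle inequality gives $\|x\|_{X_t^{-1}}\le c_*^{-1}\sum_l|\gamma_l|\omega_l$. Finally, $4t\le4b_0/\min_l\omega_l^2\le1/\min_l\omega_l^2$. ∎

### A.2 Missing Proofs in the Decoupling Lemma

Put $D=D_+$, $\kappa=\kappa(D)$ and $L(\sigma)=\log(2+1/\sigma)$. Write $U=(\phi,x)$, and let $S$ be the support of $x$. We begin with a uniform version of the lemma.

**Claim.** *Suppose $\|h(x)\|\ge\Delta$ almost surely, and $\mathbb E\|h(y)\|^2\le\sigma^2$ for every fixed $y\in S$. Then $\Delta\le C\sigma^{2\kappa}L(\sigma)$.*

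*Proof.* If $S$ is a single point, then $\Delta\le\min\{\sigma,2\}$ and the claim holds. It also holds if $\sqrt{d_z}\,\sigma>c_*$, because $\Delta\le2$. Exclude these cases and take $\rho\le1$ from (2).

Choose a basis $v_1,\dots,v_d\in S$ of $\operatorname{span}S$ with maximal volume. By Cramer's rule, every $y\in S$ has coordinates $\gamma(y)\in[-1,1]^d$ in this basis.

We will construct a finitely supported variable $W$ with two properties. The first is

$$I(U;W)\le D\log(1/\rho)+C.\tag{5}$$

For the second, draw $\widetilde U$ from the conditional law of $U$ given $W$, conditionally independently of everything else. Let $\widetilde h$ be its error map. We require

$$\|h(x)-\widetilde h(x)\|\le\Delta_0:=C(\rho\sigma)^{2\alpha}L(\sigma)\quad\text{almost surely}.\tag{6}$$

Note that $h-\widetilde h$ is a difference of two members of $\Phi$, and that $\log(1/(\rho\sigma))\le CL(\sigma)$.

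**Case $D=d_xd_z$.** Let $W=(\lfloor h(v_k)/(\rho\sigma)\rfloor)_{k\le d}$. Lemma 4, applied at each deterministic point $v_k$, gives (5). Almost surely $\|(h-\widetilde h)(v_k)\|\le\sqrt{d_z}\,\rho\sigma$ for all $k$. Lemma 1, applied to $x=\sum_k\gamma_k(x)v_k$, gives (6).

**Case $D=d_x+4d_z\sqrt{d_x}$.** Let $n=\lceil\sqrt{d_x}/2\rceil$. Let $U_1=U,U_2,\dots,U_n$ be i.i.d., with actions $x_1=x,x_2,\dots,x_n$. Define

$$Y=\Big\lfloor\rho^{-1}\sum_{l=1}^n\gamma(x_l)\Big\rfloor.$$

Each coordinate of $Y$ takes at most $4n/\rho$ values, so $H(Y)\le d_x\log(1/\rho)+C$.

Draw $(y_1,\dots,y_n)$ from the conditional law of $(x_1,\dots,x_n)$ given $Y$, conditionally independently of $U_1,\dots,U_n$. Unconditionally, the $y_l$ are i.i.d. The two tuples have the same rounded sum, so

$$x=\sum_{l=1}^ny_l-\sum_{l=2}^nx_l+\sum_{k=1}^d\zeta_kv_k,\qquad|\zeta_k|\le\rho.\tag{7}$$

Let $\Pi=(x_2,\dots,x_n,y_1,\dots,y_n)$ and

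$$W=\Big(\Pi,\ \big(\lfloor h(y)/(\rho\sigma)\rfloor\big)_{y\in\Pi},\ \big(\lfloor h(v_k)/\sigma\rfloor\big)_{k\le d}\Big).$$

The pairs $(U,W)$ and $(\widetilde U,W)$ have the same law. Hence $\widetilde h$ also has the rounded values recorded in $W$. So $h-\widetilde h$ has norm at most $\sqrt{d_z}\,\rho\sigma$ at each point of $\Pi$, and at most $\sqrt{d_z}\,\sigma$ at each $v_k$. Relation (7) has $2n-1+d\le3d_x$ terms, and Lemma 1 gives (6).

It remains to check (5). Given $(x_2,\dots,x_n,Y)$, the $y_l$ are independent of $U$. Also $(x_2,\dots,x_n)$ is independent of $U$. Therefore

$$I(U;\Pi)\le I(U;Y\mid x_2,\dots,x_n)\le H(Y).$$

For independent $A_1,\dots,A_n$ and any $Z$, the chain rule gives $\sum_lI(A_l;Z)\le I(A_1,\dots,A_n;Z)$. Apply this first to the $y_l$, and then to the $U_l$, which enter $Y$ symmetrically:

$$\sum_{l=1}^nI(U;y_l)\le I(U;y_1,\dots,y_n)\le I(U;Y)\le H(Y)/n.$$

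Moreover, $I(U;x_l)=0$ for $l\ge2$.

Now bound $I(U;W)$ by $I(U;\Pi)$ plus the entropies of the rounded values. Apply Lemma 4 to $h(y)/\sigma$, at scale $\rho$ for $y\in\Pi$ and at scale $1$ for $y=v_k$. This gives

$$I(U;W)\le\Big(d_x+(2n-1)d_z+\frac{(d_z+1)d_x}{2n}\Big)\log\frac1\rho+C.$$

Since $2n-1\le2\sqrt{d_x}$ and $2n\ge\sqrt{d_x}$, the bracket is at most $D$. This proves (5).

**Conclusion.** If $\Delta\le2\Delta_0$, the claim follows from (2). Otherwise, by (6), the event $\|\widetilde h(x)\|\ge\Delta/2$ has probability one under the joint law of $(U,\widetilde U)$. Under the product of the marginals it has probability at most $4\sigma^2/\Delta^2$, by Markov's inequality. Data processing gives

$$\log\frac{\Delta^2}{4\sigma^2}\le I(U;\widetilde U)\le I(U;W)\le D\log\frac1\rho+C.$$

Hence $\Delta\le C\sigma\rho^{-D/2}=C\sigma^{2\kappa}$. ∎

*Proof of Lemma 2.* Fix $\Delta>0$ such that $p=\mathbb P(\|h(x)\|\ge\Delta)$ is positive. For fixed $y$ put $s(y)=\mathbb E\|h(y)\|^2$. By hypothesis $\mathbb E\,s(x)\le\sigma^2$, so the event

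$$\mathcal E=\{\|h(x)\|\ge\Delta,\ s(x)\le2\sigma^2/p\}$$

has probability at least $p/2$. For each $y$ in the support of $x$ given $\mathcal E$,

$$\mathbb E\big[\|h(y)\|^2\mid\mathcal E\big]\le2s(y)/p\le(2\sigma/p)^2.$$

Apply the Claim to the law of $U$ given $\mathcal E$. As $L$ is decreasing, we get $\Delta\le Ap^{-2\kappa}$ with $A=C\sigma^{2\kappa}L(\sigma)$. Since $2\kappa<1$,

$$\mathbb E\|h(x)\|\le\int_0^\infty\min\big\{1,(A/\Delta)^{1/(2\kappa)}\big\}\,d\Delta=\frac A{1-2\kappa}.\qquad∎$$

### A.3 Missing Proofs in the Lower Bound

*Proof of Proposition 1.* We treat the three terms of $D_-$.

**Linear maps.** Suppose the matrices $A_i$ have operator norm at most $1$, and $\|(A_i-A_k)a_i\|\ge\rho$ for $i\ne k$. Put $\psi_i(x)=\sigma A_ix$. Then (P1) holds because $\sigma\le\Delta$.

Given $x$, let $u$ be a unit vector with $\langle u,(A_i-A_k)x\rangle=\|(A_i-A_k)x\|$. For $\sigma\le1/2$, the vector $q=\sigma(A_i-A_k)^\top u$ is a witness, and

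$$\langle q,x\rangle=\|\psi_i(x)-\psi_k(x)\|\le1.$$

This gives (P2), and taking $x=a_i$ gives (P3). We use two such families.

- For $D=d_z$, take $N\asymp\rho^{-d_z}$ points $w_i$ in the unit ball of $\mathbb R^{d_z}$ that are $2\rho$-separated. Let $A_i=w_ie_1^\top$ and $a_i=\tau_ie_1$, with distinct $\tau_i\in[1/2,1]$.
- For $D=(d_x-1)/2>0$, take $N\asymp\rho^{-(d_x-1)/2}$ unit vectors $a_i$ that are $\sqrt{2\rho}$-separated. Let $A_i=e_1a_i^\top$. Then $\|(A_i-A_k)a_i\|=\|a_i-a_k\|^2/2\ge\rho$.

In both cases, discard points if necessary so that $N\le\rho^{-D}$.

**Coded maps.** Let $D=jd_z/4$. We may assume $j\ge5$, since otherwise $D\le d_z$. By its definition, $j\le d_z$ and $j(j+1)\le d_x$.

Let $n$ be the largest power of $4$ with $4n^2\le1/\rho$. Put

$$m=n^{j/2},\qquad N=m^{d_z}=n^{2D}.$$

Then $64^{-D}\rho^{-D}\le N\le\rho^{-D}$. For small $\sigma$ we have $m\ge4d_z$, and (2) gives

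$$\Delta=\sigma\rho^{-D/2}\ge\sigma\sqrt N\ge\sigma m^{5/2}.\tag{8}$$

*Directions.* There is a set $S$ of $m^2=n^j$ unit vectors in which each is at distance at least $1/n$ from the span of any $j-1$ others. To see this, draw the vectors independently and uniformly. A uniform unit vector lies within $1/n$ of a fixed $(j-1)$-dimensional subspace with probability at most $Cn^{-(d_x-j+1)}$. There are at most $n^{j^2}$ conditions, and $d_x-j+1\ge j^2+1$. The probability that any fails is at most $C/n<1$.

*Codewords.* As $n^{d_z}$ is a power of two, there is a field of that order. Identify it with $\{0,\dots,n-1\}^{d_z}$ by any bijection. Embed $S$ in the field, which is possible because $j\le d_z$. There are $n^{jd_z}\ge N$ polynomials of degree less than $j$. Choose distinct ones $P_1,\dots,P_N$. Any two agree on at most $j-1$ points of $S$.

*Labels and actions.* Let $w_1,\dots,w_N$ enumerate $\{1,\dots,m\}^{d_z}$. Give each index $i$ a direction $s_i\in S$, using each direction exactly $N/m^2$ times. Let $a_i=\tau_is_i$, with distinct $\tau_i\in[1/2,1]$.

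*Maps.* For a unit vector $u$, define

$$g_i(u)=\begin{cases}-\dfrac1n\Big(P_i(u)+\dfrac{w_i}{2m}\Big),&u\in S\setminus\{s_i\},\\[2mm] w_i,&\text{otherwise}.\end{cases}$$

Set $\psi_i(x)=\sigma\|x\|\,g_i(x/\|x\|)$ and $\psi_i(0)=0$. Values from the first line lie in $[-1,0]^{d_z}$, and values from the second lie in $[1,m]^{d_z}$.

Fix $i\ne k$ and let

$$Z=\{s\in S\setminus\{s_i,s_k\}:P_i(s)=P_k(s)\}.$$

Then $|Z|\le j-1$ and $s_i\notin Z$. For every unit vector $u$,

$$2m\sqrt{d_z}\ \ge\ \|g_i(u)-g_k(u)\|\ \ge\ \begin{cases}1/(2mn),&u\in Z,\\ 1/(2n),&u\notin Z.\end{cases}\tag{9}$$

Indeed, if either map uses the second line, the distance is at least $1$. If both use the first line and $P_i(u)\ne P_k(u)$, some coordinate differs by at least $(1-\frac12)/n$. On $Z$, the distance is $\|w_i-w_k\|/(2mn)$.

*Verification of (P1).* By (8), $\|\psi_i\|\le\sigma m\sqrt{d_z}\le\Delta$. At any $s\in S$, exactly a fraction $m^{-2}$ of the maps use the second line. The mean of $\|g_i(s)\|^2$ over $i$ is therefore at most $d_z+m^{-2}\cdot m^2d_z=2d_z$.

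*Verification of (P2).* For $x=0$ take $q=0$. Otherwise take $q=\frac{\sigma}{2mn}\frac{x}{\|x\|}$, which is a witness by (9). Using $\rho\le1/(2n)$, then (2) with $2\alpha\le1$, then (8), and finally (9), we get

$$\langle q,x\rangle^{2\alpha}\ge\Big(\frac{\rho\sigma\|x\|}m\Big)^{2\alpha}\ge\frac{\Delta\|x\|}m\ge\sigma m^{3/2}\|x\|\ge\|\psi_i(x)-\psi_k(x)\|.$$

*Verification of (P3).* By the choice of $S$, there is a unit vector $v$ orthogonal to $Z$ with $\langle v,s_i\rangle\ge1/n$. Let $q=\sigma v/(2n)$. The functional $\langle q,\cdot\rangle$ vanishes on the rays through $Z$, so (9) shows that $q$ is a witness. Moreover, $\langle q,a_i\rangle\ge\sigma/(4n^2)\ge\rho\sigma$. ∎

*Proof of Theorem 1.* Take the maps of Proposition 1 with $D=D_-$, for a small $\sigma$ chosen below. Let $\Phi=\{\phi_1,\dots,\phi_N\}$ be given by (3). These maps have norm at most $5\Delta\le1$. The decision set is $\{a_1,\dots,a_N\}$.

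**Step 1: witnesses survive the planting.** Let $h=\phi_i-\phi_k$ with $i\ne k$. It equals $\psi_i-\psi_k$ except at $a_i$ and $a_k$. At these two points,

$$\|\psi_i-\psi_k\|\le2\Delta\le\|h\|\le6\Delta.$$

Thus $\|h\|\le6\Delta$ everywhere, and every witness for $\psi_i-\psi_k$ is a witness for $h$.

Use (P3) and $\Delta=(\rho\sigma)^{2\alpha}$ at $a_i$ and $a_k$, and use (P2) elsewhere. For every $x\in B$ we obtain a witness $q$ for $h$ with

$$\|h(x)\|\le6|\langle q,x\rangle|^{2\alpha}.\tag{10}$$

**Step 2: the class is strongly learnable.** Let $\widehat\phi_t$ be a least-squares estimator over $\Phi$. For $h=\phi-\phi^\star$ with $\phi\in\Phi$, write $V(h)=\sum_{s\le t}\|h(x_s)\|^2$. By Hoeffding's lemma, for any adaptive design and admissible noise,

$$\mathbb E\exp\Big(\frac12\sum_{s\le t}\langle h(x_s),\epsilon_s\rangle-\frac18V(h)\Big)\le1.$$

With probability at least $1-\delta$, the exponent is at most $\log(N/\delta)$ for all $N$ choices of $h$. Work on this event and take $h=\widehat\phi_t-\phi^\star$. Least squares gives $V(h)\le2\sum_s\langle h(x_s),\epsilon_s\rangle$. Hence

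$$V(h)\le\min\{8\log(N/\delta),\ 36\Delta^2t\}.$$

If $t\le\Delta^{-2}$, then $V(h)\le36$. If $t>\Delta^{-2}$, then $\Delta\le\sigma^{2\alpha}$ gives

$$N\le\rho^{-D}=\Delta^2/\sigma^2\le\sigma^{-2}\le\Delta^{-1/\alpha}\le t^{1/(2\alpha)}.$$

In both cases $1+V(h)\le(20/\alpha)\log(t/\delta)$.

Any witness for $h$ has $\|q\|_{X_t}^2\le1+V(h)$. So (10) and Cauchy–Schwarz give, simultaneously for all $x$,

$$\|h(x)\|\le6(1+V(h))^\alpha\|x\|_{X_t^{-1}}^{2\alpha}\le40\,\|x\|_{X_t^{-1}}^{2\alpha}\log(t/\delta).$$

Here we used $(20/\alpha)^\alpha\le\sqrt{40}$ and $\log(t/\delta)\ge1$. The bound is trivial if $h=0$.

**Step 3: the good action stays hidden.** By (P1) and $N\ge c\Delta^2/\sigma^2$, every action $a_k$ satisfies

$$\frac1N\sum_i\|\phi_i(a_k)\|^2\le4d_z\sigma^2+\frac{32\Delta^2}N\le C_1\sigma^2,$$

where $C_1$ does not depend on $\sigma$. Choose $\sigma^2=b_0/(8C_1T)$. Then $\Delta\asymp T^{-\kappa(D)}$, and $N\le\Delta^2/\sigma^2\le T$ for large $T$.

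Fix an algorithm. The reward is the first coordinate of $z_t$, so $x_t$ is a function of $z_1,\dots,z_{t-1}$ and a random seed. Let $\mathbb P_i$ be the law of the interaction under $\phi_i$, and $\mathbb P_0$ its law under the zero map. Define

$$\mathcal E_i=\Big\{\sum_{t\le T}\|\phi_i(x_t)\|^2\le b_0\Big\}.$$

Markov's inequality gives $\frac1N\sum_i\mathbb P_0(\mathcal E_i^c)\le C_1\sigma^2T/b_0=1/8$. Fix $i$ with $\mathbb P_0(\mathcal E_i)\ge7/8$.

Consider the truncated environment whose mean in round $t$ is

$$\phi_i(x_t)\,\mathbb 1\Big\{\sum_{s\le t}\|\phi_i(x_s)\|^2\le b_0\Big\}.$$

It agrees with environment $i$ until the sum first exceeds $b_0$, so both assign the same probability to $\mathcal E_i$. By Lemma 3, its law is within $1/4$ of $\mathbb P_0$ in total variation. Hence $\mathbb P_i(\mathcal E_i)\ge5/8$.

On $\mathcal E_i$, the mean rewards of the chosen actions sum to at most $\sqrt{b_0T}$, by Cauchy–Schwarz. The action $a_i$ has mean reward at least $3\Delta$. Since $\kappa(D)<1/2$, for large $T$ we have

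$$R_T\ge3T\Delta-\sqrt{b_0T}\ge cT^{1-\kappa(D)}.\qquad∎$$

### A.4 Missing Proofs in the Regret Analysis

*Proof of Theorem 2.* Write $\kappa=\kappa(D_+)$, and let $\mathbb E_t$ condition on the past and on $\mathcal A_t$. Define

$$G_t(M)=f_M(x_{t,M})-f_{M^\star}(x_{t,M^\star}),\qquad\bar G_t=\mathbb E_{M\sim\mu_t}G_t(M),$$

$$\sigma_t^2=\mathbb E_{M,M'\sim\mu_t}\|F_M(x_{t,M'})-F_{M^\star}(x_{t,M'})\|^2,$$

where $M$ and $M'$ are independent. We have $|G_t|\le4$ and $\|F_M-F_{M^\star}\|^2\le20$. The conditional expected regret in round $t$ is $Q_t-\bar G_t$, where

$$Q_t=\mathbb E_{M\sim\mu_t}\big[f_M(x_{t,M})-f_{M^\star}(x_{t,M})\big].$$

**Step 1: bounding $Q_t$.** For $M=(\phi,\theta,\beta)$, put $w_M=(\theta-\theta^\star,\beta-\beta^\star)$ and $u(x)=(x,\phi^\star(x))$. Then

$$f_M(x)-f_{M^\star}(x)=\langle\beta,\phi(x)-\phi^\star(x)\rangle+\langle w_M,u(x)\rangle.\tag{11}$$

Lemma 2, with $\sigma=\max\{\sigma_t,1/T\}$, bounds the contribution of the first term by $C(\sigma_t^{2\kappa}+T^{-2\kappa})\log T$.

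For the second term, (11) implies $\langle w_M,u(x)\rangle^2\le2\|F_M(x)-F_{M^\star}(x)\|^2$. Let $\Sigma=\mathbb E\,u(x_{t,M})u(x_{t,M})^\top$, with pseudoinverse $\Sigma^+$. Cauchy–Schwarz gives

$$\mathbb E\langle w_M,u(x_{t,M})\rangle\le\sqrt{\mathbb E\|w_M\|_\Sigma^2\cdot\mathbb E\|u(x_{t,M})\|_{\Sigma^+}^2}\le\sqrt{2d_u}\,\sigma_t\le C\sigma_t^{2\kappa}.$$

Add the two contributions and use $a^\kappa b^{1-\kappa}\le a+b$. Since $1/(1-\kappa)\le2$,

$$Q_t\le\frac{\sigma_t^2}{144\lambda}+C(\lambda^\kappa\log T)^{\frac1{1-\kappa}}+CT^{-2\kappa}\log T\le\frac{\sigma_t^2}{144\lambda}+CT^{-\kappa}\log^2T.\tag{12}$$

**Step 2: the potential.** The observation noise is $\xi_t=(\epsilon_t,\langle\beta^\star,\epsilon_t\rangle+\eta_t)$. For $v=(v',v'')\in\mathbb R^{d_z}\times\mathbb R$, Cauchy–Schwarz and admissibility give

$$\mathbb E_t\big[e^{\langle v,\xi_t\rangle}\mid x_t\big]\le e^{\|v'+v''\beta^\star\|^2+|v''|^2}\le e^{3\|v\|^2}.$$

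Let $\tilde\ell_t(M)=\ell_t(M)-\ell_t(M^\star)$. With $v=F_M(x_t)-F_{M^\star}(x_t)$,

$$\tilde\ell_t(M)=\tfrac1{24}\|v\|^2-\tfrac1{12}\langle v,\xi_t\rangle-\lambda G_t(M).$$

For $a\in[0,1]$ and $|b|\le1/4$ we have $e^{b-a}\le e^b(1-a/2)\le1+b+b^2-a/3$. Therefore

$$\mathbb E_t\big[e^{-\tilde\ell_t(M)}\mid x_t\big]\le e^{\lambda G_t(M)-\|v\|^2/48}\le1+\lambda G_t(M)+16\lambda^2-\frac{\|v\|^2}{144}.$$

Put $Z_t=\sum_{M\in\mathcal M}\exp(-\sum_{s\le t}\tilde\ell_s(M))$. Averaging over $M\sim\mu_t$ and over $x_t$ gives

$$\mathbb E_t[Z_t/Z_{t-1}]\le\exp\big(\lambda\bar G_t+16\lambda^2-\sigma_t^2/144\big).$$

By Markov's inequality for the resulting supermartingale, with probability at least $1-\delta/3$,

$$\log Z_T\le\log|\mathcal M|+\log\frac3\delta+\sum_t\Big(\lambda\bar G_t+16\lambda^2-\frac{\sigma_t^2}{144}\Big).\tag{13}$$

Let $\bar M$ attain the minimum in (4). The same moment bound gives

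$$\mathbb E_t\,e^{\tilde\ell_t(\bar M)}\le\exp\Big(\frac1{16T^2}+\frac\lambda T\Big)\le e^{1/T}.$$

So, with probability at least $1-\delta/3$,

$$\log Z_T\ge-\sum_t\tilde\ell_t(\bar M)\ge-1-\log(3/\delta).\tag{14}$$

**Step 3: summing.** Combining (12), (13) and (14), the terms $\sigma_t^2$ cancel:

$$\sum_t(Q_t-\bar G_t)\le CT^{1-\kappa}\log^2T+\frac{\log|\mathcal M|+1+2\log(3/\delta)}\lambda+16\lambda T.$$

The regret of each round lies in $[0,4]$. By Azuma's inequality, with probability at least $1-\delta/3$, $R_T$ exceeds the left side by at most $C\sqrt{T\log(3/\delta)}$. The theorem follows from (4), $\lambda=T^{\kappa-1}/16$ and $\kappa<1/2$. ∎

## Appendix B Technical Lemmas

**Lemma 3** (Indistinguishability). *Let $\epsilon_t$ be i.i.d. from $\nu$. Consider two processes of the same finite length, $z_t=m_t+\epsilon_t$ and $z_t=m_t'+\epsilon_t$. Here $m_t$ and $m_t'$ are functions of $z_1,\dots,z_{t-1}$ and an independent seed. If $\sum_t\|m_t-m_t'\|^2\le b_0$ on every history, then the two joint laws of the seed and the observations are within $1/4$ in total variation.*

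*Proof.* Let $g$ be the square root of the density of $\nu$. It is Lipschitz on $\mathbb R^{d_z}$, and direct integration gives $\int\nabla g\,\nabla g^\top=\frac{\pi^2d_z}4\,\mathrm{Id}$. Hence $\|g(\cdot-v)-g\|_2^2\le\pi^2d_z\|v\|^2/4$. The Hellinger affinity between $\nu$ and its translate by $v$ is thus at least $1-\|v\|^2/(32b_0)$.

Condition on the seed. We show by induction on the length that a total budget $b\le b_0$ gives affinity at least $1-b/(32b_0)$. The first difference $v=m_1-m_1'$ is deterministic. Whatever the first observation, the remaining budget is $b-\|v\|^2$. So the affinity is at least

$$\Big(1-\frac{\|v\|^2}{32b_0}\Big)\Big(1-\frac{b-\|v\|^2}{32b_0}\Big)\ge1-\frac b{32b_0}.$$

Taking $b=b_0$, the total variation is at most $\sqrt{1-(31/32)^2}<1/4$. ∎

**Lemma 4** (Entropy of a rounded vector). *Let $(U,y)$ be finitely supported, and let $V=V(U,y)\in\mathbb R^{d_z}$. Suppose $\|V\|^2$ has mean at most $1$ under the product of the marginals of $U$ and $y$. Then, under their joint law and for $\rho\in(0,1]$,*

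$$H(\lfloor V/\rho\rfloor)\le d_z\log\frac1\rho+\frac{d_z+1}2\,I(U;y)+C.$$

*Proof.* Consider the probability density proportional to $(1+\|v\|^2)^{-(d_z+1)/2}$. Its logarithm is Lipschitz. It therefore gives the grid cube of side $\rho$ containing $v$ mass at least $c\rho^{d_z}(1+\|v\|^2)^{-(d_z+1)/2}$. Entropy is at most cross-entropy, so

$$H(\lfloor V/\rho\rfloor)\le d_z\log\frac1\rho+\frac{d_z+1}2\,\mathbb E\log(1+\|V\|^2)+C.$$

The Donsker–Varadhan inequality states that $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$. Taking $P$ to be the joint law and $Q$ the product law gives $\mathbb E\log(1+\|V\|^2)\le I(U;y)+\log2$. ∎
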